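# One Run Without Stability: Dosed Canaries for the Causal Evaluation of Membership Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

One-run evaluation of membership inference attacks (MIAs) trains a single model on a random half of $n$ canaries. Even et al. (2026) treat this as a randomized trial with complete interference. They obtain consistency for learners whose stability parameters are $o(n^{-1/2})$. We ask whether it is enough for the learner to optimize its training objective.

The answer depends on the design. Under binary inclusion, every estimator of the causal membership advantage has constant error for some convex learner. However, the usual difference in means becomes consistent once some canaries receive random fractional weights, although their scores are never used. This holds for every Gibbs sampler at fixed temperature, and for every near-minimizer of a penalized loss whose score on a point is Lipschitz in that point's own weight. No bound on interference is assumed. The error is of order $n^{-1/4}\log n$, and we prove that this rate is minimax optimal, including the logarithm.

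## 1 Introduction

Retraining a large model many times is rarely affordable, so privacy evaluations often insert many test points, or *canaries*, into one training run [1]. Even et al. [2] define the target of such an evaluation as the causal effect of inclusion on a canary's score. They identify *interference* as the main obstacle: all scores come from one model, which depends on all the canaries.

Their remedy is algorithmic stability. For an $\alpha$-error stable and $\beta$-uniform training stable learner, their Theorem 5.4 bounds the error of the difference in means by a quantity of order
$$n^{-1/2}+\sqrt n\,(\alpha+\beta).$$
This is a demanding condition for a learner suspected of memorizing. For a general nonconvex objective, one point can change which minimum is selected.

Yet interference in learning has a special form. The outcome is the loss, and the treatment is the coefficient of that same loss in the training objective. The outcomes are therefore the partial derivatives of a single convex function of the treatments. We ask whether this structure can replace stability. It can, provided that inclusion is treated as a *dose*.

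**Contributions.**

1. **Failure of binary inclusion.** Designs that only include or exclude canaries have constant worst-case error, even if the inclusion rate is random. So do designs with a fixed distribution of doses (Theorem 3.1).
2. **A consistent design.** Giving random intermediate doses to a fraction of the canaries makes the estimator of [2] consistent without stability (Theorem 4.1). The same idea gives a one-sided guarantee for every exact loss minimizer, with no further assumption (Proposition 4.2).
3. **The minimax rate.** We determine the optimal error up to universal constants, jointly in $n$, the optimization error and the sensitivity of a score to its own dose (Theorem 5.1).

## 2 Background

### 2.1 One-Run Evaluation with Doses

Let $\mathcal L(\theta,x)\in[0,1]$ be the training loss. We consider the loss-based attack, with score $s(x,\theta)=1-\mathcal L(\theta,x)$. A weighted canary set is a measure $m=\sum_{i=1}^n w_i\delta_{x_i}$ with doses $w_i\in[0,1]$. We write
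$$\langle m,\theta\rangle=\sum_i w_i\,s(x_i,\theta)$$
and extend this notation linearly in $m$. A learner $\mathcal A$, possibly randomized, maps $m$ to a model. Any fixed base dataset is part of $\mathcal A$. All maps are assumed measurable.

Given a *dose law* $\nu$ on $[0,1]$, one run draws $X_i\sim\mathcal P_T$ and $W_i\sim\nu$, all independently. It trains $\theta=\mathcal A(\sum_iW_i\delta_{X_i})$ and records $Y_i=s(X_i,\theta)$. With $m^w=w\delta_{X_1}+\sum_{i\ge2}W_i\delta_{X_i}$, the dose–response curve and the causal membership advantage are
$$\mu_\nu(w)=\mathbb E\,s\big(X_1,\mathcal A(m^w)\big),\qquad \tau_\nu=\mu_\nu(1)-\mu_\nu(0).$$
For $\nu=\mathrm{Bernoulli}(1/2)$, these are the one-run regime and the estimand $\tau_{\rm ATE}$ of [2]. In general, $\tau_\nu$ is the effect of full inclusion in the training pipeline that was actually run.

A *protocol* draws a dose law $\nu$ with $\nu(\{1\})\ge1/4$, performs one run, and outputs an estimate $\hat\tau$. The estimate may use $\nu$, all pairs $(X_i,W_i)$ and the model $\theta$. The protocol does not know $\mathcal A$. Its *risk* is $\mathbb E|\hat\tau-\tau_\nu|$, where the expectation includes the draw of $\nu$.

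### 2.2 Optimizing Learners

**Definition 2.1 ($\varepsilon$-optimizing).** A learner is $\varepsilon$-optimizing if there is a real function $\Phi$ of weighted canary sets such that:

- **(a)** raising one dose by $h$ raises $\Phi$ by an amount in $[0,h]$;
- **(b)** for all $m,m'$, we have $\ \mathbb E_{\mathcal A}\big[\Phi(m)+\langle m'-m,\mathcal A(m)\rangle-\Phi(m')\big]_+\le\varepsilon n$.

**Definition 2.2 ($\kappa$-regular).** A learner is $\kappa$-regular if $w\mapsto\mathbb E_{\mathcal A}\,s(x,\mathcal A(m+w\delta_x))$ is $\kappa$-Lipschitz on $[0,1]$, for every $x$ and every weighted set $m$ of $n-1$ canaries.

Regularity concerns the effect of a point on its own score, which may be of order one. It imposes no stability on the scores of other points.

**Proposition 2.3.** Let $R:\Theta\to(-\infty,\infty]$ be any penalty that is bounded below and not identically infinite. It may include the loss on the base dataset.

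1. Suppose $\mathcal A(m)$ minimizes $\sum_iw_i\mathcal L(\theta,x_i)+R(\theta)$ up to an expected error of $\varepsilon n$. Then $\mathcal A$ is $\varepsilon$-optimizing.
2. Suppose the minimization is exact, $\mathcal L$ is convex and $L$-Lipschitz in $\theta$, and $R$ is $\lambda$-strongly convex. Then $\mathcal A$ is $(L^2/\lambda)$-regular.
3. Suppose $\mathcal A(m)$ is sampled from the Gibbs measure proportional to $e^{-\gamma\sum_iw_i\mathcal L(\theta,x_i)}\rho(d\theta)$, for any prior $\rho$. Then $\mathcal A$ is $(e\gamma n)^{-1}$-optimizing and $(\gamma/4)$-regular.

Parts 1 and 3 allow any parameter space and any bounded loss. Throughout, we take $\kappa\ge1$ and set
$$\sigma=\max\{\varepsilon,\;n^{-1/2}\}.$$

## 3 Inconsistency of Binary Inclusion

Consider two ways of fitting the canaries. The first gives every point the score $1/2$. The second is a ridge-penalized lookup table that gives a point of dose $w$ the score $w$. Their optimal penalized total scores are $\sum_iw_i/2$ and $\sum_iw_i^2/2$.

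These values coincide whenever all doses are $0$ or $1$, so sampling noise can decide which fit wins. The first fit has membership advantage $0$ and the second has advantage $1$. A single run reveals only one of them.

**Theorem 3.1.** There are universal constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. Consider a protocol whose dose law is either always supported on $\{0,1\}$, or deterministic. Its risk is at least $c$ for some deterministic, $1$-regular learner that exactly minimizes a convex penalized loss.

> **Insight #1.** A one-run design that works for all optimizing learners must use intermediate doses, and must randomize their distribution.

## 4 Handling Interference with Random Doses

Our design reserves a fraction $\eta\le1/2$ of the canaries as *spacers*, whose role is to break ties between competing fits.

**Algorithm 1 (Dose ladder).** The inputs are $\eta$, a number of rungs $J\ge1$, and $t>0$. Set $t_j=2^{j-1}t$ and require $t_J\le1/4$.

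1. For each $j\le J$, draw $U_j$ and $U_j'$ independently and uniformly from $[t_j,2t_j]$.
2. Let $\nu$ put mass $(1-\eta)/2$ on each of $0$ and $1$, and mass $\eta/(2J)$ on each $U_j$ and each $1-U_j'$.
3. Perform one run with dose law $\nu$.
4. Output $\hat\tau$, the mean score at dose $1$ minus the mean score at dose $0$. Empty means are set to $0$.

**Theorem 4.1.** Let $\mathcal A$ be $\varepsilon$-optimizing and $\kappa$-regular. Assume that $\Delta_\eta:=\sqrt{\kappa\sigma/\eta}\le1/8$.

1. With $J=1$ and $t=\Delta_\eta^{2/3}/\kappa$,
$$\mathbb E|\hat\tau-\tau_\nu|\le112\,\Delta_\eta^{2/3}.$$
2. With $J=\lfloor\log_2(1/(2\Delta_\eta))\rfloor$ and $t=\Delta_\eta/\kappa$,
$$\mathbb E|\hat\tau-\tau_\nu|\le160\,\Delta_\eta\log_2(1/\Delta_\eta).$$

For fixed $\kappa$ and $\eta$, and $\varepsilon\le n^{-1/2}$, the two rates are $n^{-1/6}$ and $n^{-1/4}\log n$. The constants are not optimized. The modification of the standard design is small: rounding the doses gives $\mathrm{Bernoulli}(1/2)$, and moves a dose by at most $4\eta t_J/J$ on average.

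Every Gibbs sampler with $1\le\gamma=o(\sqrt n)$ can thus be evaluated consistently. So can every strongly convex learner with $L^2/\lambda=o(\sqrt n)$. In the latter case, the standard uniform stability bound is of order $L^2/\lambda$ [3]. Applying the theorem of [2] through that bound requires $L^2/\lambda=o(1/\sqrt n)$, a condition stronger by a factor of $n$.

**Why the ladder works.** The mean score of a group is an approximate slope of $\Phi/n$, and $\Phi/n$ fluctuates by only $n^{-1/2}$. Such a slope concentrates where the curvature is small. Randomizing the group's dose makes the curvature small on average.

The doses $0$ and $1$ cannot be randomized. A spacer of dose about $t$ can stand in for a non-member, at a cost of $\kappa t$. But its dose varies only over a range $t$, which by itself permits curvature of order $1/t$. The ladder reduces this to $\kappa J$, because the symmetry of mixed differences lets us pass from one rung to the next at a cost of $O(\kappa)$.

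Without regularity, the spacers themselves still give a valid audit.

**Proposition 4.2.** Let $\mathcal A$ be $\varepsilon$-optimizing. Run Algorithm 1 with $J=1$, and let $\tilde\tau$ be the mean score of the group at dose $1-U_1'$ minus that of the group at dose $U_1$. Then
$$\mathbb E\big|\tilde\tau-\big(\mu_\nu(1-U_1')-\mu_\nu(U_1)\big)\big|\le36\sqrt{\sigma/(\eta t)}.$$
If $\mathcal A$ is an exact minimizer or a Gibbs sampler, the same bound holds for $\mathbb E[\tilde\tau-\tau_\nu]_+$.

> **Insight #2.** For optimizing learners, the evaluator can obtain consistency through the design, without assuming that interference is weak.

## 5 Optimality of the Dose Ladder

Let $\mathfrak R_n(\varepsilon,\kappa)$ be the infimum over protocols of the worst-case risk. The worst case ranges over all data distributions, losses, and $\varepsilon$-optimizing, $\kappa$-regular learners.

**Theorem 5.1.** There are universal constants $c,C>0$ and $n_0$ such that, for all $n\ge n_0$, $\varepsilon\ge0$ and $\kappa\ge1$,
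$$c\,\Delta\log(e/\Delta)\;\le\;\mathfrak R_n(\varepsilon,\kappa)\;\le\;C\,\Delta\log(e/\Delta),\qquad \Delta=\min\{1,\sqrt{\kappa\sigma}\}.$$
If $\varepsilon\le n^{-1/2}$, the lower bound already holds for deterministic learners that exactly minimize a convex penalized loss.

Uniformly consistent one-run evaluation is therefore possible exactly when $\kappa\sigma\to0$. In particular, neither assumption of Theorem 4.1 can be dropped.

The logarithm comes from dividing the canaries among dose scales. Our hard learner adds a small contribution to the non-member score at each of about $\log(1/\Delta)$ scales, and no protocol can put many canaries at all of them.

> **Insight #3.** With fixed $\kappa$ and exact optimization, the best one-run error is of order $n^{-1/4}\log n$, even with full access to the trained model.

## 6 Related Work

**Interference in one run.** The closest work is [2], which introduces the estimand and the stability analysis. That analysis needs no fractional weights and also applies to stable interpolating learners, so it complements ours. Limits of one-run auditing of differential privacy are studied in [4, 5]. Dagréou et al. [6] craft canaries to reduce their mutual influence. We keep the target distribution of the canaries and change their weights.

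**Concentration for learning algorithms.** Sharp bounds under uniform stability [7, 8] show that the generalization gap is small. We need it to concentrate when it is large. Chatterjee [9] proves concentration of the error of convex least squares. Van de Geer and Wainwright [10] treat general penalized risk minimization under curvature and margin conditions, which we do not assume.

**Random perturbations.** Perturbing a concentrated convex function so that its derivative concentrates is a classical device in spin glass theory [11, 12]. Lemma B.1 is a version of that argument. To our knowledge, the dose ladder, its treatment of the doses $0$ and $1$, and the matching lower bound are new.

**Causal inference under interference.** Randomizing the design itself goes back at least to two-stage experiments [13]. Our target is the expected average treatment effect of Sävje et al. [14], also averaged over the canaries. Their consistency theorem needs an average of $o(n)$ interference dependencies per unit, whereas here there can be $n$. Other approaches use anonymous interference on dense networks [15, 16], market prices [17], or sign restrictions on effects [18]. Definition 2.1 involves no network and permits spillovers of either sign.

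## 7 Conclusion

Optimization can replace stability in one-run evaluation, provided that some canaries receive random fractional doses. We have determined the resulting minimax error.

The guarantee concerns the advantage under the dose law that was drawn, and is averaged over that draw. We do not claim that this advantage is always close to the one under $\mathrm{Bernoulli}(1/2)$. The design also requires control of per-example weights. We do not treat ROC curves or attacks other than the loss. Whether practical stochastic gradient training satisfies Definition 2.1 with small $\varepsilon$ remains an empirical question.

## A Proof of Proposition 2.3

**Part 1.** Take $\Phi(m)=\sup_\theta\{\langle m,\theta\rangle-R(\theta)\}$. Property (a) holds because $s\in[0,1]$. For any $\theta$, we have $\Phi(m')\ge\langle m',\theta\rangle-R(\theta)$. The bracket in (b) is therefore at most the optimization error of $\mathcal A(m)$.

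**Part 2.** Let $\theta,\theta'$ be the minimizers when $x$ has doses $w,w'$. Adding their strong convexity inequalities gives
$$\lambda\|\theta-\theta'\|^2\le|w-w'|\,L\,\|\theta-\theta'\|.$$
The scores at $x$ thus differ by at most $L^2|w-w'|/\lambda$.

**Part 3.** Take $\Phi(m)=\gamma^{-1}\log\int e^{\gamma\langle m,\theta\rangle}\rho(d\theta)$, which satisfies (a). The bracket $\zeta$ in (b) satisfies $\mathbb Ee^{\gamma\zeta}=1$. Since $\zeta_+\le e^{\gamma\zeta}/(e\gamma)$, property (b) follows. The derivative of the expected score of $x$ in its own dose is $\gamma\operatorname{Var}(s(x,\theta))\in[0,\gamma/4]$. ∎

## B Proofs of the Upper Bounds

We use the following form of the Efron–Stein inequality [19, Corollary 3.2]. If changing any one of $n$ independent arguments changes a function by at most $a$, its variance is at most $na^2/4$.

### B.1 Group Means at Fixed Doses

Algorithm 1 assigns the canaries to independent groups $G_i$, with probabilities $p_g$, and gives each group a dose. For a vector $v$ of group doses in $[0,1]$, define
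$$m_v=\sum_iv_{G_i}\delta_{X_i},\qquad F(v)=\Phi(m_v)/n,\qquad f(v)=\mathbb EF(v).$$
Let $\mu_v$ be the corresponding dose–response curve, $\bar Y_g$ the mean score in group $g$, and $e_g$ the coordinate vector of that group. Taking expectations in (b) gives
$$f(v')\ge f(v)+\sum_gp_g(v_g'-v_g)\,\mu_v(v_g)-\varepsilon.\tag{1}$$

**Lemma B.1.** Let $v$ and $v'=v+he_g$ be dose vectors, with $h\ne0$. Set $B=f(v')-f(v)-p_gh\,\mu_v(v_g)$. For a run at doses $v$,
$$\mathbb E|\bar Y_g-\mu_v(v_g)|\le\frac{2B+6\sigma}{p_g|h|}.$$

*Proof.* Let $S=n^{-1}\sum_i\mathbf 1\{G_i=g\}Y_i$, so that $\mathbb ES=p_g\mu_v(v_g)$. By (b), the variable $\zeta=F(v)+hS-F(v')$ satisfies $\mathbb E\zeta_+\le\varepsilon$. Moreover,
$$h(S-\mathbb ES)=\zeta+B+\big(F(v')-f(v')\big)-\big(F(v)-f(v)\big).$$
By (a), replacing one pair $(X_i,G_i)$ changes $F$ by at most $1/n$. Each of the last two terms is centered with variance at most $1/(4n)$, so its positive and negative parts have mean at most $1/(4\sqrt n)$. Inequality (1) gives $B_+\le B+\varepsilon$.

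The mean absolute value of a centered variable is twice the mean of its positive part. Hence
$$|h|\,\mathbb E|S-\mathbb ES|\le2B+4\varepsilon+n^{-1/2}\le2B+5\sigma.$$
Finally, let $n_g$ be the size of the group. Then $|\bar Y_g-S/p_g|\le|1-n_g/(np_g)|$, whose mean is at most $(np_g)^{-1/2}\le\sigma/(p_g|h|)$. ∎

**Lemma B.2.** Suppose $\mathcal A$ is $\kappa$-regular. For $g\ne g'$ and $q>0$, whenever all doses involved lie in $[0,1]$,
$$\Big|f\big(v+\tfrac q{p_g}e_g\big)-f\big(v+\tfrac q{p_{g'}}e_{g'}\big)\Big|\le\varepsilon+\kappa q\Big(|v_g-v_{g'}|+\frac q{\min(p_g,p_{g'})}\Big).$$

*Proof.* Call the two arguments $u$ and $u'$. By (1),
$$f(u')-f(u)\ge q\big[\mu_u(v_{g'})-\mu_u(v_g+q/p_g)\big]-\varepsilon.$$
Use that $\mu_u$ is $\kappa$-Lipschitz, then exchange the roles of $u$ and $u'$. ∎

### B.2 Curvature Along the Ladder

Let $V$ be the random dose vector of Algorithm 1. Label the non-members by $0$ and the group of dose $U_j$ by $j$. Write $p=\eta/(2J)$, so that $p\le p_0$. Fix $0<h\le t$.

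**Lemma B.3.** Let $Q=f(V+he_1)-2f(V)+f(V-he_1)$. If $\mathcal A$ is $\kappa$-regular, then
$$\mathbb EQ\le ph^2\big(1/t_J+18(J-1)\kappa\big)+6\varepsilon.$$
If $J=1$, then $\mathbb EQ\le ph^2/t$, even without regularity.

*Proof.* Let $\tilde V=V-he_1$ and $D_j\phi(v)=\phi(v+he_j)-\phi(v)$. For $1\le j,l\le J$, set
$$a_{jl}=\mathbb E\,D_jD_lf(\tilde V).$$
Then $a_{jl}=a_{lj}$ and $a_{11}=\mathbb EQ$. Every dose involved is in $[0,1]$, because $h\le t$ and $4t_J\le1$.

The coordinate $\tilde V_l$ is uniform on an interval of length $t_l$ and independent of the other coordinates. In $\mathbb E\,D_l\phi(\tilde V)$, the two integrals over this coordinate cancel except on two intervals of length $h$. Therefore
$$|\mathbb E\,D_l\phi(\tilde V)|\le\frac h{t_l}\operatorname{osc}(\phi),\tag{2}$$
where the oscillation is taken over the possible values of $\tilde V$ and $\tilde V+he_l$.

Property (a) gives $D_Jf\in[0,ph]$. By (2), $a_{JJ}\le ph^2/t_J$, which proves the claim for $J=1$.

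For $j<J$, let $\phi_j=D_jf-D_{j+1}f$. By symmetry,
$$a_{jj}-a_{j+1,j+1}=\mathbb E\,D_j\phi_j(\tilde V)+\mathbb E\,D_{j+1}\phi_j(\tilde V).$$
At the points where $\phi_j$ is evaluated, both $v_j$ and $v_{j+1}$ lie in $[0,5t_j]$. Lemma B.2 with $q=ph$ then gives $|\phi_j|\le\varepsilon+6\kappa pht_j$. Applying (2) twice yields
$$a_{jj}-a_{j+1,j+1}\le\frac{3h}{t_j}\big(\varepsilon+6\kappa pht_j\big)=\frac{3\varepsilon h}{t_j}+18\kappa ph^2.$$
Sum over $j<J$ and use $\sum_jh/t_j\le2$. ∎

### B.3 Proof of Theorem 4.1

Put $q=ph$ and
$$B_0=f\big(V+\tfrac q{p_0}e_0\big)-f(V)-q\,\mu_V(0).$$
Since $V_0=0$ and $V_1\le2t$, Lemma B.2 gives
$$f\big(V+\tfrac q{p_0}e_0\big)\le f(V+he_1)+\varepsilon+3\kappa qt.$$
By (1) and regularity,
$$f(V)-f(V-he_1)\le q\,\mu_V(V_1)+\varepsilon\le q\,\mu_V(0)+2\kappa qt+\varepsilon.$$
Together these imply $B_0\le Q+5\kappa qt+2\varepsilon$. Apply Lemma B.1 conditionally on $V$, with step $q/p_0$, and then Lemma B.3:
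$$\mathbb E|\bar Y_0-\mu_V(0)|\le10\kappa t+\frac{2h}{t_J}+36(J-1)\kappa h+\frac{22\sigma}{ph}.$$

For the members, replace $f(v)$ by $f(\mathbf 1-v)$ and $\mu_v(w)$ by $-\mu_{\mathbf 1-v}(1-w)$. This preserves (1), the Lipschitz bound and the oscillation bound on $D_Jf$. It also exchanges the two halves of the ladder. Lemma B.1 permits negative steps, so the same estimate holds at dose $1$. Thus, for every $0<h\le t$,
$$\mathbb E|\hat\tau-\tau_\nu|\le20\kappa t+\frac{4h}{t_J}+72(J-1)\kappa h+\frac{88J\sigma}{\eta h}.\tag{3}$$

For part 1, we have $t\le1/4$. Taking $h=\kappa t^2\le t$ bounds (3) by $(20+4+88)\Delta_\eta^{2/3}$.

For part 2, we have $1/(8\kappa)<t_J\le1/(4\kappa)$. Taking $h=t$ bounds (3) by
$$\big(20+32+72(J-1)+88J\big)\Delta_\eta\le160J\Delta_\eta.\qquad∎$$

### B.4 Proof of Proposition 4.2

The bound is trivial if $\sigma>\eta t$. Otherwise take $h=\sqrt{\sigma t/\eta}\le t$. By (1),
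$$f(V+he_1)-f(V)-ph\,\mu_V(V_1)\le Q+\varepsilon.$$
Lemmas B.1 and B.3, with $p=\eta/2$, give
$$\mathbb E|\bar Y_1-\mu_V(V_1)|\le\frac{2h}t+\frac{8\sigma}{ph}=18\sqrt{\sigma/(\eta t)}.$$
The other spacer group is handled by reflection.

For the last claim, it suffices that $\mu_\nu$ is nondecreasing. For exact minimizers, this follows by adding (b) for $(m^w,m^{w'})$ and for $(m^{w'},m^w)$. For Gibbs samplers, it follows from the derivative computed in Appendix A. ∎

## C Proofs of the Lower Bounds

### C.1 Building Learners from Convex Functions

Let $\mathcal P_T$ be uniform on $\mathcal X=[0,1]\times\{-1,1\}$, and let $\xi(x)$ be the second coordinate of $x$. The canaries are almost surely distinct. Models are functions $\theta:\mathcal X\to[0,1]$, with $s(x,\theta)=\theta(x)$.

We work on the cone of finitely supported nonnegative measures $m$. The symbol $\partial_x$ denotes the derivative in the mass $m(x)$, taken from the right at $0$. A function $\Psi$ on this cone is *$C$-admissible* if:

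- it is convex, and continuously differentiable in every finite set of coordinates;
- $|\partial_x\Psi|\le C$;
- $\partial_x\Psi$ is $C\kappa$-Lipschitz in $m(x)$.

Such a function defines a $\kappa$-regular learner
$$\mathcal A_\Psi(m):\ x\mapsto\frac12+\frac{\partial_x\Psi(m)}{2C}.$$
Set $\Phi(m)=m(\mathcal X)/2+\Psi(m)/(2C)$ and $R(\theta)=\sup_m\{\langle m,\theta\rangle-\Phi(m)\}$. Then $\langle m,\theta\rangle-R(\theta)\le\Phi(m)$ for every $\theta$. By convexity of $\Phi$, equality holds at $\theta=\mathcal A_\Psi(m)$. Thus $\mathcal A_\Psi$ exactly minimizes a linear loss plus a convex penalty.

We also use $H(z)=\max_{u\in[0,1]}(uz-u^2/2)$. Its derivative $H'(z)$ is $z$ clipped to $[0,1]$.

**Lemma C.1.** Let $\Psi_0,\Psi_1$ be $C_1$-admissible. Suppose that $P=\Psi_1-\Psi_0$ depends only on the multiset of nonzero masses of $m$. Define
$$N(m)=\sum_xm(x)\xi(x),\qquad Z=P+N,\qquad b=H'(Z),\qquad\Psi_*=\Psi_0+H(Z).$$
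Both $\Psi_0$ and $\Psi_*$ are $C$-admissible with $C=C_1+(2C_1+1)^2$. For any protocol, the risks under $\mathcal A_{\Psi_0}$ and $\mathcal A_{\Psi_*}$ sum to at least
$$\frac1{2C}\,\mathbb E\big[(\Gamma_\nu)_+\,\mathbb P(b=0\mid\nu)\big],\tag{4}$$
where $\mathbb P(b=0\mid\nu)$ refers to the training set of the run, and
$$\Gamma_\nu=\mathbb E\big[(b\,\partial_{X_1}P)(m^1)-(b\,\partial_{X_1}P)(m^0)\,\big|\,\nu\big].$$

*Proof.* The identity
$$\Psi_*=\max_{u\in[0,1]}\big\{(1-u)\Psi_0+u(\Psi_1+N)-u^2/2\big\}$$
proves convexity. Its derivative is
$$\partial_x\Psi_*=(1-b)\,\partial_x\Psi_0+b\,\big(\partial_x\Psi_1+\xi(x)\big).$$
Admissibility follows because $b$ is $(2C_1+1)$-Lipschitz in $m(x)$.

The scores of the two learners at $x$ differ by $b\,(\partial_xP+\xi(x))/(2C)$. At $m^0$, the variable $b$ is independent of $\xi(X_1)$, so $\mathbb E[b\,\xi(X_1)]=0$. At $m^1$, it is nondecreasing in $\xi(X_1)$, so $\mathbb E[b\,\xi(X_1)]\ge0$. The two advantages therefore satisfy $\tau^*_\nu-\tau^0_\nu\ge\Gamma_\nu/(2C)$.

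Now apply Le Cam's two-point argument, running the protocol on both learners with the same randomness. When $b=0$, they return the same model and hence the same estimate. On that event, the two errors sum to at least $|\tau^*_\nu-\tau^0_\nu|$. ∎

### C.2 Proof of Theorem 3.1

The number $a=\int w^2d\nu\big/\big(2\int w\,d\nu\big)\in(0,1/2]$ is nonrandom in both cases of the theorem. For binary laws it equals $1/2$. Apply Lemma C.1 with $\kappa=C_1=1$ and
$$\Psi_0=0,\qquad\Psi_1(m)=\sum_x\big(H(m(x))-a\,m(x)\big).$$
On the training set,
$$Z=\sum_i\big(W_i^2/2-aW_i+W_i\,\xi(X_i)\big).$$
Given $\nu$, the summands are i.i.d., centered and bounded by $2$. Their variance is at least $\int w^2d\nu\ge1/4$.

By the Berry–Esseen theorem, for large $n$ and uniformly in $\nu$, each of the events $\{Z\le0\}$, $\{Z(m^0)\ge1\}$ and $\{Z(m^1)\ge1\}$ has probability at least $1/3$. Since $\partial_{X_1}P(m^w)=w-a$, we obtain
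$$\Gamma_\nu\ge\frac{1-a}3+\frac a3=\frac13.$$
The lower bound (4) is thus at least $1/(18C)$. ∎

### C.3 Proof of Theorem 5.1

The upper bound is Theorem 4.1 with $\eta=1/2$. It is trivial when $\Delta_\eta>1/8$.

For the lower bound, we may assume $\Delta=\sqrt{\kappa\sigma}\le1/2$. Otherwise, decrease $\kappa$ and $\varepsilon$ until $\Delta=1/2$, which only shrinks the class of learners. Note that $\Delta\ge n^{-1/4}$.

**Step 1: construction.** Fix a $C^2$ function $\psi:[0,\infty)\to[0,1]$ with $\psi(z)=z$ on $[0,1/2]$ and $\psi=0$ on $[1,\infty)$. Let $J=\lfloor\log_2(1/\Delta)\rfloor$. For $1\le j\le J$, let $r_j=2^{-j}\ge\Delta$ and
$$y_j(m)=\frac Jn\sum_x\psi\big(\kappa m(x)/r_j\big)\ge0.$$
For $y\in[0,\infty)^J$ and a phase $\varphi$ to be chosen later, define
$$K(y)=\frac1J\sum_jr_j^2e^{-y_j},\qquad\vartheta(y)=\frac1{J\Delta}\sum_jr_je^{-y_j},$$
$$K_0=2K,\qquad K_1=2K+\Delta^2\sin(\vartheta+\varphi).$$
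For $k\in\{0,1\}$, set
$$\Psi_k(m)=\frac n\kappa K_k(y(m))+\frac{3\|\psi''\|_\infty}\kappa\sum_xH(\kappa m(x)).$$
Then $P=n\sigma\sin(\vartheta+\varphi)$, so $|P|\le n\sigma$.

**Step 2: admissibility.** For $u\in\mathbb R^J$, the Cauchy–Schwarz inequality and $\Delta\le r_j$ give
$$\Delta^2(\nabla\vartheta\cdot u)^2\le u^\top\nabla^2K\,u,\qquad0\le\Delta^2\,u^\top\nabla^2\vartheta\,u\le u^\top\nabla^2K\,u.$$
Hence $0\preceq\nabla^2K_k\preceq4\nabla^2K$. Also $|\partial_jK_k|\le3r_j^2/J$. Writing $z=\kappa m(x)$, we have
$$\partial_x\Psi_k=\sum_j\frac{J\,\partial_jK_k}{r_j}\,\psi'(z/r_j)+3\|\psi''\|_\infty H'(z).$$
This is bounded by a universal constant, because $\sum_jr_j\le1$.

In any finite set of coordinates, the Hessian of $\Psi_k$ is the sum of two matrices.

- The first comes from $\nabla^2K_k$ and is positive semidefinite. Its diagonal entries are at most $4\kappa\|\psi'\|_\infty^2J^2/n$, and $J^2\le n$.
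- The second is diagonal, with entries
$$\kappa\Big[\sum_j\frac{J\,\partial_jK_k}{r_j^2}\,\psi''(z/r_j)+3\|\psi''\|_\infty H''(z)\Big].$$
The $j$th summand vanishes unless $z\in(r_j/2,r_j)$. These intervals are disjoint, and $H''=1$ on each of them. The entries therefore lie in $[0,6\kappa\|\psi''\|_\infty]$.

The jump of $H''$ at $1$ is harmless, since $\Psi_k$ is $C^1$ and piecewise $C^2$ along every segment. Thus both $\Psi_k$ are $C_1$-admissible for a universal $C_1\ge1$.

**Step 3: the effect of the perturbation.** Differentiating $P$ gives
$$\partial_xP=-\Delta\cos(\vartheta+\varphi)\sum_je^{-y_j}\,\psi'\big(\kappa m(x)/r_j\big).$$
This vanishes when $m(x)=1$, and $\psi'(0)=1$. Consequently, with $\Lambda=\sum_je^{-y_j}$,
$$\Gamma_\nu=\Delta\,\mathbb E\big[\big(b\,\Lambda\cos(\vartheta+\varphi)\big)(m^0)\,\big|\,\nu\big].\tag{5}$$
Since $\psi(z)\le2z\,\mathbf 1\{z<1\}$, we have $\sum_j\psi(z/r_j)\le4$ for all $z\ge0$. Hence $J^{-1}\sum_jy_j(m^0)\le4$. By Jensen's inequality,
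$$e^{-4}J\le\Lambda(m^0)\le J.\tag{6}$$

**Step 4: choice of the phase.** Changing one dose changes each $y_j$ by at most $J/n$, and thus changes $\vartheta$ by at most $1/(n\Delta)$. Therefore
$$\operatorname{Var}\big(\vartheta(m^0)\mid\nu\big)\le\frac1{4n\Delta^2}\le\frac1{4\sqrt n}.$$
Call $\nu$ *good* if $\mathbb E[\vartheta(m^0)\mid\nu]+\varphi$ is within $\pi/4$ of $2\pi\mathbb Z$. For one of the phases $\varphi\in\{0,\pi/2,\pi,3\pi/2\}$, the protocol draws a good $\nu$ with probability at least $1/4$. Fix this phase. For good $\nu$, Chebyshev's inequality gives
$$\mathbb P\big(\cos(\vartheta(m^0)+\varphi)<1/2\mid\nu\big)=O(n^{-1/2}).\tag{7}$$

**Step 5: the two learners.** Suppose first that $\sigma=n^{-1/2}$, and use the learners of Lemma C.1. Here $|P|\le\sqrt n$. Given $\nu$, the variable $N$ is a sum of bounded, centered, i.i.d. terms of variance at least $1/4$. A standard Gaussian exceeds $2$ with probability greater than $1/50$. For large $n$, the Berry–Esseen theorem therefore gives
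$$\mathbb P(b=0\mid\nu)\ge\frac1{50},\qquad\mathbb P\big(b(m^0)=1\mid\nu\big)\ge\frac1{50}.\tag{8}$$

Suppose instead that $\sigma=\varepsilon>n^{-1/2}$. Replace $\mathcal A_{\Psi_*}$ by the learner that tosses a fair coin $b$ and returns $\mathcal A_{\Psi_b}(m)$. This learner is $\kappa$-regular. It is also $\varepsilon$-optimizing with the function $\Phi$ associated with $\Psi_0$, since the bracket in (b) is at most $2\sup|P|/(2C)\le\varepsilon n$. Its advantage exceeds that of $\mathcal A_{\Psi_0}$ by exactly $\Gamma_\nu/(2C)$. Thus (4), (5) and (8) hold for this pair as well.

In both cases, (5)–(8) imply that for good $\nu$ and large $n$,
$$\Gamma_\nu\ge\Delta J\Big(\frac{e^{-4}}{100}-O(n^{-1/2})\Big)\ge\frac{e^{-4}}{200}\,\Delta J.$$
Good laws have probability at least $1/4$. By (4) and (8), one of the two learners forces a risk of at least a universal constant times $\Delta J$. Finally, $J\ge\frac12\log_2(1/\Delta)$ and $\Delta\le1/2$, so this risk is at least $c\,\Delta\log(e/\Delta)$. ∎
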